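# Stochastic DC Algorithms with Global Quadratic Minorants and the Complexity of Proximal Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference of convex functions (DC) programming minimizes $f=g-h$ with $g$ and $h$ convex. For $L$-smooth $g$, Nitanda and Suzuki showed that a stochastic proximal DC algorithm reaches $\mathbb E\|\nabla f\|^2\le\epsilon$ with $O(\epsilon^{-2})$ stochastic gradients. This rate is now known to be optimal, but a small gradient says little when $h$ has no smoothness bound. We obtain a stronger conclusion at the same cost. With probability $1-p$, the output $y$ also satisfies
$$f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle-O(dL/p)\,\|z-y\|^2\qquad\text{for all }z\in\mathbb R^d .$$
Thus $y$ is a nearly global minimizer of its own nonconvex proximal problem. The factor $dL$ is optimal up to a logarithm and can be replaced, up to a logarithm, by a bound on $\operatorname{tr}\nabla^2g$. We also determine the cost of proximal stationarity for every proximal parameter $\lambda$. If $\nabla^2g\preceq A$, it is $\det(I+\lambda A)^{1/2}$ up to polynomial factors.

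## 1 Introduction

Nonconvex learning problems often come with a natural splitting into a convex part and a concave part. They take the form of a DC program
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=g(x)-h(x),\tag{1}$$
where $g,h:\mathbb R^d\to\mathbb R$ are convex. In latent variable models, $h$ is a maximum or soft maximum over hidden states, and its curvature can be arbitrarily large.

Nitanda and Suzuki [1] introduced the stochastic proximal DC algorithm (SPD) for (1). Their main theorem assumes that $g$ is $L$-smooth and needs no smoothness constant for $h$. It states that
$$\mathbb E\|\nabla f(x_R)\|^2=O\left(L\delta+\sigma^2+L\Delta/M\right).\tag{2}$$
Here $M$ is the number of iterations, $\delta$ the sub-problem accuracy, $\sigma^2$ the variance of the estimate of $\nabla h$, and $\Delta$ the initial objective gap.

If $h$ is smooth, a small gradient limits how fast $f$ can fall away from the output. Under the assumptions of (2) it does not: a steep slope may begin arbitrarily close by. The Moreau envelope detects such slopes, but in this class it is defined by a nonconvex global minimization.

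We show that this stronger form of stationarity comes at no extra cost. Our *multiscale SPD* adds Gaussian moves of all sizes to SPD. It keeps the bound (2), and its output has a global quadratic minorant (Theorem 1). We then show how far such guarantees can go. The complexity of proximal stationarity is governed by one determinant, from above (Theorem 2) and from below (Theorem 3). All results hold for the worst-case, unperturbed objective.

**Table 1: Guarantees and total complexities.** As in [1], $\epsilon$ bounds a squared norm. The variance of one stochastic gradient is $\sigma_0^2$. The measures $K$ and $\Gamma_\lambda$ are defined in Section 2, and their bounds hold with constant probability.

| | Guarantee | Total complexity |
|---|---|---|
| SPD [1] | $\mathbb E\lVert\nabla f\rVert^2\le\epsilon$ | $O(\epsilon^{-2})$, optimal by [7] |
| Theorem 1 | The same, with $K=O(dL)$ and $\Gamma_\lambda\le\epsilon$ for $\lambda\asymp1/(dL)$ | $O\big((1+L\Delta/\epsilon)(1+\sigma_0^2/\epsilon)\big)$ |
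| Theorem 2 | $\Gamma_\lambda\le\epsilon$, any $\lambda$ | $\det(I+\lambda A)^{1/2}\cdot\mathrm{poly}$ |
| Theorem 3 | $\Gamma_\lambda\le\epsilon$, any $\lambda$, small $\epsilon$ | $\Omega\big(\det(I+\lambda A)^{1/2}\big)$ |

### Related Works

Later stochastic DC methods handle Hölder gradients and regularizers [3], use a single loop [4], reduce variance [5], or avoid large batches [6]. They guarantee forms of approximate criticality. Arjevani et al. [7] proved that $\Omega(L\Delta/\epsilon+L\Delta\sigma_0^2/\epsilon^2)$ queries are necessary for $L$-smooth $f$ in high dimension and for small $\epsilon$. Such an $f$ has the form (1) with $g=\frac L2\|\cdot\|^2$, so the dimension-free rate in [1] cannot be improved.

Directional stationarity is stronger than criticality. It has been established for accumulation points of several methods [8, 9, 10]. The closest algorithms to ours are the perturbed DCA of Feng and Yuan [11] and the random exploration step of Greenstein and Hallak [12]. Both use random directions and radii, and their directional stationarity guarantees are asymptotic. Niu [13] bounds a directional residual at the iterates for max-structured $h$. To our knowledge, none of these works controls the global proximal gap after polynomially many queries.

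Moreau envelope stationarity is standard for weakly convex functions [14], whose proximal problem is convex. Our functions need not be weakly convex. For general Lipschitz functions, even local guarantees need exponentially many queries [15, 16].

Several of our tools come from elsewhere. Noise injection is used in [17] to leave saddle points when the Hessian is Lipschitz. Touching paraboloids are standard in elliptic regularity [18], and Hopf's ergodic theorem is applied to the heat semigroup in [19]. Hidden wells and the median of means appear in [20], and the randomly silent oracle in [7]. Sampling a gradient on a segment to estimate a function difference is used in [21].

## 2 DC Algorithm and Stationarity

The DC algorithm (DCA) [2] linearizes $h$ at the current point and minimizes the resulting convex function. Throughout, $\nabla h$ denotes a fixed measurable choice of subgradient, and $\nabla f=\nabla g-\nabla h$. We use two measures of the quality of a point.

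**Definition 1.** *The opening $K(x)\in[0,\infty]$ is the least $K\ge0$ such that*
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-K\|z-x\|^2\qquad\forall z\in\mathbb R^d.$$

**Definition 2.** *For $\lambda>0$, the Moreau envelope and the proximal gap are*
$$f_\lambda(x)=\min_z\Big\{f(z)+\frac{\|z-x\|^2}{2\lambda}\Big\},\qquad \Gamma_\lambda(x)=\frac2\lambda\big(f(x)-f_\lambda(x)\big).$$

**Proposition 1.** *Suppose $g$ is $L$-smooth and $f$ is bounded below.*

*(a) $\|\nabla f(x)\|^2\le(1+\lambda L)\Gamma_\lambda(x)$.*

*(b) If $4\lambda K(x)\le1$, then $\Gamma_\lambda(x)\le2\|\nabla f(x)\|^2$.*

*(c) $\Gamma_\lambda$ is continuous, and at each of its zeros $f'(x;u)\ge0$ for all $u$.*

By (c), if $\Gamma_\lambda\to0$ along a sequence for one fixed $\lambda$, then every accumulation point is directionally stationary.

The gradient alone does not control $\Gamma_\lambda$. Take $f(x)=x^2/2-(x-w)_+$ with $w>0$. The origin has zero gradient and is a fixed point of DCA and of exact SPD. Yet $\Gamma_\lambda(0)\ge1/(1+\lambda)-2w/\lambda$, and $w$ can be arbitrarily small. Slightly smoothing the kink does not remove this effect.

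## 3 Multiscale Stochastic Proximal DC Algorithm

We work in the general case of [1], except that $h$ need not be differentiable.

**Assumption 1.** *The function $g$ is convex and $L$-smooth, $h$ is convex, and $f(x_1)-f_*\le\Delta$, where $f_*=\inf f$. At any $x$ we can draw fresh independent unbiased estimates $v_g(x),v_h(x)$ of $\nabla g(x),\nabla h(x)$, each with variance at most $\sigma^2$.*

With mini-batches of size $n$ we have $\sigma^2=\sigma_0^2/n$.

Let $Z\sim N(0,I_d)$, and let $\Lambda\in(0,dL]$ satisfy
$$\mathbb E\,g(x+\sqrt sZ)\le g(x)+\Lambda s/2\qquad\forall x,\ \forall s>0.\tag{3}$$
This is no additional assumption, since $\Lambda=dL$ always works. If $g$ is $C^2$, a uniform bound on $\operatorname{tr}\nabla^2g$ also works.

At a point $y_k$, the sub-problem of SPD is
$$SP(k):\quad\min_x\ \phi_k(x)=g(x)+\frac L2\|x-y_k\|^2-h(y_k)-\langle v_h(y_k),x-y_k\rangle .$$
Conditionally on the past and on $v_h(y_k)$, we require
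$$\mathbb E\,\phi_k(x_{k+1})\le\tfrac12\big(\phi_k(y_k)+\min\phi_k\big)+\delta.\tag{4}$$
This is weaker than the $\delta$-optimality required in [1].

> **Algorithm 1: Multiscale SPD**
>
> **Input:** $x_1$, $M$, $\epsilon$. Set $J=\lceil\log_2(dL/\Lambda)\rceil$, $\bar\Lambda=(J+2)\Lambda$, $t=\epsilon/(L\bar\Lambda)$ and $t_j=2^jt$.
>
> **For** $k=1,\dots,M$:
> 1. Set $y_k=x_k+\sqrt T Z$, where $T$ is exponential with mean $t$.
> 2. Draw $j\in\{0,1,2,\dots\}$ with probability $2^{-j-1}$, and then $B\sim N(0,t_jI)$.
> 3. If $j=0$, obtain $x_{k+1}$ from $SP(k)$ subject to (4).
> 4. If $1\le j\le J$, set $x_{k+1}=y_k+B$.
> 5. If $j>J$, compute
> $$\hat W=\langle v_h(y_k+B)-v_h(y_k-B)-2v_g(y_k+2B)+2v_g(y_k-2B),\,B\rangle.$$
> If $\hat W\ge\Lambda t_j$, set $x_{k+1}=y_k\pm2B$ with a fair random sign. Otherwise set $x_{k+1}=y_k$.
>
> **Return** $y_R$, with $R$ uniform on $\{1,\dots,M\}$.

All random draws are fresh. For $\Lambda=dL$ we have $J=0$ and $\bar\Lambda=2dL$, so Step 4 never occurs.

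The idea is that a Gaussian move raises $g$ by a controlled amount, while any curvature of $h$ lowers $f$. Since $f$ is bounded below, the iterates cannot often see large curvature of $h$, at any scale.

## 4 Analysis

All proofs are given in the supplement. Write
$$P_su(x)=\mathbb E\,u(x+\sqrt sZ),\qquad H_s=P_sh-h.$$
By convexity, $H_s$ is nonnegative and nondecreasing in $s$.

### 4.1 General Case

The first proposition shows that Gaussian averages control the worst direction, with no loss in dimension.

**Proposition 2.** *For every $y$, $K(y)\le\pi\sup_{s>0}H_s(y)/s$.*

The exponential time in Step 1 handles all scales below $t$ at once.

**Proposition 3.** *Let $y=x+\sqrt TZ$ as in Step 1, and let $\beta(x)=\mathbb E\,h(y)-h(x)\ge0$. For all $a>0$,*
$$\mathbb P\Big(\sup_{0<s\le t}\frac{H_s(y)}s>a\Big)\le\frac{e\,\beta(x)}{ta}.$$

The larger scales are measured by
$$U(y)=\sum_{j\ge1}\Big(\frac{H_{t_j}(y)}{t_j}-9\Lambda\Big)_+ .$$
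The expected decrease in one iteration pays for the gradient, for $\beta$ and for $U$ together.

**Proposition 4.** *Under Assumption 1 and (4), Algorithm 1 satisfies*
$$\mathbb E\Big[\frac{\|\nabla f(y_k)\|^2}{16L}+\beta(x_k)+\frac t2U(y_k)\Big]\le\mathbb E[f(x_k)-f(x_{k+1})]+\frac\delta2+\frac{7\sigma^2}{8L}+\frac{\bar\Lambda t}4 .$$

These propositions give the main theorem.

**Theorem 1.** *Suppose Assumption 1 and (4) hold, and run Algorithm 1 with any*
$$\epsilon\ge L\delta+\sigma^2+L\Delta/M.$$
*Then $\mathbb E\|\nabla f(y_R)\|^2\le20\epsilon$. Moreover, for every $p\in(0,1)$, with probability at least $1-p$,*
$$f(z)\ge f(y_R)+\langle\nabla f(y_R),z-y_R\rangle-\frac{44\bar\Lambda}p\|z-y_R\|^2\qquad\forall z\in\mathbb R^d .$$

The first assertion recovers (2), with $\sigma^2$ now bounding both variances. The second is the improvement. Its coefficient depends on neither $\epsilon$ nor $h$.

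### 4.2 Total Complexity

One mini-batch gradient step satisfies (4) with $\delta=\sigma^2/(4L)$. Hence an iteration needs at most four mini-batches.

**Corollary 1.** *For every $\epsilon>0$, Algorithm 1 can be run with*
$$O\Big(\Big(1+\frac{L\Delta}\epsilon\Big)\Big(1+\frac{\sigma_0^2}\epsilon\Big)\Big)$$
*stochastic gradients so that $\mathbb E\|\nabla f(y_R)\|^2\le\epsilon$ and, with probability at least $9/10$,*
$$\|\nabla f(y_R)\|^2\le\frac\epsilon2,\qquad K(y_R)\le880\bar\Lambda,\qquad\Gamma_\lambda(y_R)\le\epsilon\quad\forall\lambda\le\frac1{3520\bar\Lambda}.$$

This count is independent of $d$. It matches the lower bound of [7] for the gradient guarantee alone.

### 4.3 Arbitrary Proximal Parameter

We now allow any $\lambda>0$. Let $0\preceq A\preceq LI$ satisfy
$$g(z)\le g(x)+\langle\nabla g(x),z-x\rangle+\tfrac12\|z-x\|_A^2\qquad\forall x,z,\tag{5}$$
where $\|w\|_A^2=\langle w,Aw\rangle$. The choice $A=LI$ always works. Define
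$$D_\lambda=\det(I+\lambda A)^{1/2},\qquad\kappa=2+\operatorname{tr}\big(\lambda A(I+\lambda A)^{-1}\big)\le2+\min\{d,\,2\log D_\lambda\}.$$

An isotropic Gaussian proposal of the right size reaches the value of the Moreau envelope with probability about $1/D_\lambda$ or more.

**Proposition 5.** *Suppose $y\ne x$ attains $f_\lambda(x)$, and $s>0$ satisfies $\big|\|y-x\|^2/s-\kappa\big|\le1/4$. Then*
$$\mathbb P\big(f(x+\sqrt sZ)\le f_\lambda(x)\big)\ge\frac1{36\sqrt\kappa\,D_\lambda}.$$

Put $\tau=\lambda\epsilon/2$. We assume $\tau<\Delta$, since otherwise $\Gamma_\lambda(x_1)\le\epsilon$ already. For $p\in(0,1)$, set
$$S=\lfloor2\Delta/\tau\rfloor+1,\qquad\ell=\log\frac{4(1+\lambda L)\Delta}\tau,\qquad N=\Big\lceil72\kappa^{3/2}\ell D_\lambda\log\frac{2S}p\Big\rceil .$$

> **Algorithm 2: Multiscale search**
>
> Start from $x=x_1$ and perform at most $S$ stages. In each stage, repeat the following at most $N$ times:
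> 1. Draw $s$ log-uniformly from $\big[\frac{\lambda\tau}{(1+\lambda L)\kappa},\frac{4\lambda\Delta}\kappa\big]$, and then $B\sim N(0,sI)$.
> 2. Estimate $f(x+B)-f(x)$ to accuracy $\tau/4$.
> 3. If the estimate is at most $-3\tau/4$, set $x\leftarrow x+B$ and start the next stage.
>
> **Return** $x$ when a stage accepts no proposal or the stages are exhausted.

**Theorem 2.** *Under Assumption 1 and (5), Algorithm 2 returns $x$ with $\Gamma_\lambda(x)\le\epsilon$ with probability at least $1-p$. It can be implemented with at most $SN+1$ exact function values, or with an expected number*
$$O\Big(SN\log(SN/p)\big[(1+d\lambda L)^2S^2+dS\sigma_0^2/\epsilon\big]\Big)$$
*of stochastic gradients. Both counts are at most $D_\lambda$ times a polynomial in $d$, $\lambda L$, $\Delta/(\lambda\epsilon)$, $\sigma_0^2/\epsilon$ and $\log(1/p)$.*

### 4.4 Lower Bounds

The factor $D_\lambda$ is necessary, even when $g$ is a known quadratic.

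**Theorem 3.** *Let $g=\frac12\|\cdot\|_A^2$ with $0\preceq A\preceq LI$ and $A\neq0$, and suppose $\Delta\ge(d+1)\lambda\epsilon/2$. Consider a randomized algorithm making at most $n$ queries, in either of the following settings.*

*(a) A query returns the value and all derivatives of $h$, and $n+1\le D_\lambda/25$.*

*(b) A query returns a stochastic gradient with variance at most $\sigma_0^2$, and*
$$n\le\Big(\frac{D_\lambda}{25}-1\Big)\Big(1+\frac{\sigma_0^2}{(d+1)\lambda L\epsilon}\Big).$$

*Then there is a convex $C^\infty$ function $h$ with $f(x_1)-f_*\le\Delta$, and in case (b) an admissible oracle, such that the output has $\Gamma_\lambda>\epsilon$ with probability at least $3/4$.*

For $A=LI$, the complexity is therefore $(1+\lambda L)^{d/2}$ up to polynomial factors. This quantity is polynomial in $d$ exactly when $\lambda=O(\log d/(dL))$. It also follows that the opening $O(dL)$ in Corollary 1 is optimal up to the logarithm of the query budget.

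**Corollary 2.** *Let $\ell_n=\log(25(n+1))$, and suppose $d\ge2\ell_n$ and $L\Delta/\epsilon\ge4\ell_n$. Suppose an $n$-query algorithm achieves $\|\nabla f(x)\|^2\le\epsilon/2$ and $K(x)\le K_0$ with probability greater than $1/4$ on every instance of Assumption 1. Then $K_0>dL/(16\ell_n)$.*

Finally, smoothness of $g$ cannot be dropped, however small $\lambda$ is. The construction hides a narrow cone, in the spirit of [15].

**Proposition 6.** *Let $g(x)=\|x\|+\frac12\|x\|^2$ and $x_1=0$. Consider a randomized algorithm making $n$ queries for values and minimum-norm subgradients of $h$. There is a convex $2$-Lipschitz $h$ with $f(x_1)-f_*\le1/2$ such that, with probability at least $1-(n+1)e^{-d/32}$, the output has $\Gamma_\lambda\ge1/4$ for all $\lambda\in(0,1]$.*

## 5 Latent Variable Models and EM

For the binary Boltzmann machines studied in [1], $h$ has bounded curvature, so a quadratic minorant is automatic. Theorem 1 matters when the posterior over the hidden variables can switch sharply.

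Consider mixed linear regression with responses $r_i=\pm\langle a_i,x\rangle+N(0,\gamma)$ for $i=1,\dots,m$, where the signs are fair and hidden. Let $\Sigma=\frac1m\sum_ia_ia_i^\top$. Up to a constant, $\gamma$ times the average negative log-likelihood is $g-h$, with
$$g(x)=\tfrac12\|x\|_\Sigma^2,\qquad h(x)=\frac\gamma m\sum_i\log\cosh\frac{r_i\langle a_i,x\rangle}\gamma .$$
DCA for this splitting is the EM algorithm. The origin is stationary for every $\gamma$, so it already meets the guarantee (2). However, $\nabla^2h(0)=\frac1{\gamma m}\sum_ir_i^2a_ia_i^\top$, so for fixed nondegenerate data $K(0)\to\infty$ as $\gamma\to0$.

Start from $x_1=0$, use $\nabla g$ exactly, and sample one term of $h$. Corollary 1 then applies with
$$L=\|\Sigma\|,\qquad\Lambda=\operatorname{tr}\Sigma,\qquad\sigma_0^2=\frac1m\sum_ir_i^2\|a_i\|^2,\qquad\Delta=\frac1{2m}\sum_ir_i^2 .$$
None of these quantities involves $\gamma$. The guarantee is therefore uniform in $\gamma$ and also covers the nonsmooth hard-EM limit.

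## 6 Conclusion

Under the assumptions of the main theorem of [1], a point with a small gradient and a global quadratic minorant costs no more than a point with a small gradient. For a general proximal parameter, the cost is governed by $\det(I+\lambda A)^{1/2}$. We have not determined the exact polynomial factors between Theorems 2 and 3, or the best dependence on $p$ in Theorem 1.

## Supplement

Convexity of $h$ and (5) give
$$f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12\|z-x\|_A^2.\tag{6}$$
Taking $A=LI$ and minimizing over $z$ yields
$$\|\nabla f(x)\|^2\le2L(f(x)-f_*).\tag{7}$$
Thus $f,g,h$ grow at most quadratically, and their (sub)gradients at most linearly. All Gaussian expectations below are finite.

### A Proofs for the General Case

**Proof of Proposition 1.** Substituting (6) with $A=LI$ into the definition of $f_\lambda$ gives
$$f_\lambda(x)\le f(x)-\frac{\lambda\|\nabla f(x)\|^2}{2(1+\lambda L)},$$
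which is (a). Under the hypothesis of (b),
$$f_\lambda(x)\ge f(x)+\min_w\Big\{\langle\nabla f(x),w\rangle+\frac{\|w\|^2}{4\lambda}\Big\}=f(x)-\lambda\|\nabla f(x)\|^2.$$
For (c), the function $f_\lambda-\|\cdot\|^2/(2\lambda)$ is a finite-valued infimum of affine functions. It is therefore concave and continuous. If $\Gamma_\lambda(x)=0$, then $f(x+su)-f(x)\ge-s^2\|u\|^2/(2\lambda)$. Divide by $s$ and let $s\downarrow0$. ∎

**Proof of Proposition 2.** The function $\psi(w)=h(y+w)-h(y)-\langle\nabla h(y),w\rangle$ is convex and nonnegative, and $H_s(y)=\mathbb E\,\psi(\sqrt sZ)$. Fix a unit vector $u$ and put $\zeta=\langle Z,u\rangle$. Apply Jensen's inequality conditionally on $\zeta$, discard the event $\zeta<0$, and apply Jensen's inequality again:
$$H_s(y)\ge\mathbb E\,\psi(\sqrt s\zeta u)\ge\tfrac12\mathbb E\,\psi(\sqrt s|\zeta|u)\ge\tfrac12\psi\big(\sqrt{2s/\pi}\,u\big).$$
Taking $s=\pi r^2/2$ gives $\psi(ru)\le\pi r^2\sup_sH_s(y)/s$ for all $r>0$. Since $g$ lies above its tangent plane at $y$, the claim follows. ∎

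**Proof of Proposition 3.** We use Hopf's maximal ergodic theorem [22]. It states that if $Q$ is a positive linear contraction of $L^1(\nu)$ and $w\in L^1(\nu)$, then the integral of $w$ over $\{\max_{1\le n\le N}\sum_{i<n}Q^iw>0\}$ is nonnegative. Suppose also that $\nu$ is a probability measure, $Q1\le1$ and $u\ge0$. Applying the theorem to $w=u-a$ gives
$$\nu\Big(\max_{1\le n\le N}\frac1n\sum_{i<n}Q^iu>a\Big)\le\frac1a\int u\,d\nu.\tag{8}$$

Let $\nu$ be the law of $y$. The density of $T+s$ is at most $e^{s/t}$ times that of $T$. Hence, for measurable $u\ge0$,
$$\int P_su\,d\nu\le e^{s/t}\int u\,d\nu.\tag{9}$$
Fix an integer $N\ge1$ and put $\alpha=t/N$. By (9), $Q=e^{-1/N}P_\alpha$ is a positive contraction of $L^1(\nu)$, and $Q1\le1$.

Let $\tilde h(z)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle\ge0$. Then $\int\tilde h\,d\nu=\beta(x)$ and $H_\alpha=P_\alpha\tilde h-\tilde h$. For $u=H_\alpha/\alpha\ge0$, inequality (9) gives
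$$\int u\,d\nu\le N(e^{1/N}-1)\,\beta(x)/t.$$
For $1\le n\le N$, telescoping gives
$$\frac{H_{n\alpha}}{n\alpha}=\frac1n\sum_{i<n}P_{i\alpha}u\le\frac en\sum_{i<n}Q^iu.$$
By (8),
$$\nu\Big(\max_{1\le n\le N}\frac{H_{n\alpha}}{n\alpha}>a\Big)\le N(e^{1/N}-1)\,\frac{e\,\beta(x)}{ta}.$$
Let $N\to\infty$ through powers of two. The events increase, and $N(e^{1/N}-1)\to1$. Because $H_s$ is nondecreasing in $s$, the supremum of $H_s/s$ over the dyadic grid equals its supremum over $(0,t]$. ∎

**Proof of Proposition 4.** By (3), Step 1 satisfies
$$\mathbb E[f(y_k)\mid x_k]\le f(x_k)+\Lambda t/2-\beta(x_k).\tag{10}$$
Now condition on the past, on $y=y_k$ and on $j$. Write $x^+=x_{k+1}$ and $m_j=H_{t_j}(y)/t_j\ge0$.

*Case $j=0$.* Put $\xi=v_h(y)-\nabla h(y)$ and $w=x^+-y$. Convexity of $h$ gives
$$f(x^+)\le\phi_k(x^+)-\frac L2\|w\|^2+\langle\xi,w\rangle\le\phi_k(x^+)+\frac{\|\xi\|^2}{2L}.$$
The function $\phi_k$ is $2L$-smooth and $\phi_k(y)=f(y)$. Hence $\min\phi_k\le f(y)-\|\nabla f(y)-\xi\|^2/(4L)$. Using (4) and $\mathbb E\xi=0$,
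$$\mathbb Ef(x^+)-f(y)\le-\frac{\|\nabla f(y)\|^2}{8L}+\delta+\frac{\sigma^2}{2L}.\tag{11}$$

*Case $1\le j\le J$.* By (3),
$$\mathbb Ef(x^+)-f(y)\le\frac{\Lambda t_j}2-t_jm_j\le\frac{\Lambda t_j}2-t_j(m_j-9\Lambda)_+.\tag{12}$$

*Case $j>J$.* For a function $\varphi$, define
$$\varphi[b]=\varphi(y+b)+\varphi(y-b)-2\varphi(y),\qquad G_\varphi(b)=\langle\nabla\varphi(y+b)-\nabla\varphi(y-b),b\rangle.$$
If $\varphi$ is convex, the subgradient inequalities at $y\pm b$ give
$$0\le\varphi[b]\le G_\varphi(b)\le\varphi[2b].$$
The conditional mean of $\hat W$ given $B$ is $W=G_h(B)-G_g(2B)$. Therefore
$$f[2B]\le-W,\qquad\mathbb EW\ge\mathbb E\,h[B]-\mathbb E\,g[4B]\ge2t_jm_j-16\Lambda t_j.$$
The four estimates are conditionally independent, so $\zeta=\hat W-W$ satisfies $\mathbb E\zeta^2\le10\sigma^2\,\mathbb E\|B\|^2=10\sigma^2d\,t_j$.

With $\theta=\Lambda t_j$, we have the pointwise inequality
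$$W\,\mathbf 1\{\hat W\ge\theta\}\ge(W-2\theta)_+-\frac{\zeta^2}{4\theta}.$$
Only two cases need checking. If $\hat W\ge\theta$ and $W<0$, then $\zeta^2\ge(\theta+|W|)^2\ge4\theta|W|$. If $\hat W<\theta$ and $W>2\theta$, then $\zeta^2\ge(\theta+(W-2\theta))^2\ge4\theta(W-2\theta)$.

Averaging over the random sign and applying Jensen's inequality to $(\cdot)_+$, we obtain
$$\mathbb Ef(x^+)-f(y)\le-\tfrac12\mathbb E\big[W\mathbf 1\{\hat W\ge\theta\}\big]\le-t_j(m_j-9\Lambda)_++\frac{5\sigma^2d}{4\Lambda}.\tag{13}$$

*Averaging over $j$.* We have $2^{-j-1}t_j=t/2$ and $\sum_{j>J}2^{-j-1}\le\Lambda/(2dL)$. Since $f-f_*\ge0$, Tonelli's theorem allows us to average (11)–(13) over $j$:
$$\mathbb E[f(x^+)\mid y]-f(y)\le-\frac{\|\nabla f(y)\|^2}{16L}-\frac t2U(y)+\frac\delta2+\frac{7\sigma^2}{8L}+\frac{J\Lambda t}4.$$
Combine this with (10), noting that $\Lambda t/2+J\Lambda t/4=\bar\Lambda t/4$. The same inequalities show by induction that each $\mathbb Ef(x_k)$ is finite. ∎

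**Proof of Theorem 1.** Average Proposition 4 over $k=1,\dots,M$. The condition on $\epsilon$ and the identity $\bar\Lambda t=\epsilon/L$ give
$$\mathbb E\Big[\frac{\|\nabla f(y_R)\|^2}{16L}+\beta(x_R)+\frac t2U(y_R)\Big]\le\frac{5\epsilon}{4L}=\frac54\bar\Lambda t.\tag{14}$$
All three terms are nonnegative, so $\mathbb E\|\nabla f(y_R)\|^2\le20\epsilon$.

For $j\ge1$ and $s\in(t_{j-1},t_j]$, monotonicity gives
$$H_s/s\le2H_{t_j}/t_j\le18\Lambda+2U\le9\bar\Lambda+2U.$$
By Proposition 3, Markov's inequality and (14),
$$\mathbb P\Big(\sup_{s>0}\frac{H_s(y_R)}s>9\bar\Lambda+a\Big)\le\frac{e\,\mathbb E\beta(x_R)}{ta}+\frac{2\,\mathbb EU(y_R)}a\le\frac{5\bar\Lambda}a.$$
Take $a=5\bar\Lambda/p$. With probability at least $1-p$, Proposition 2 gives $K(y_R)\le14\pi\bar\Lambda/p\le44\bar\Lambda/p$. ∎

**Proof of Corollary 1.** Use the step $x^+=y-(v_g(y)-v_h(y))/(2L)$ for $SP(k)$. By $2L$-smoothness,
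$$\mathbb E\phi_k(x^+)\le\phi_k(y)-\frac{\|\nabla\phi_k(y)\|^2}{4L}+\frac{\sigma^2}{4L}.$$
Strong convexity gives $\|\nabla\phi_k(y)\|^2\ge2L(\phi_k(y)-\min\phi_k)$. So (4) holds with $\delta=\sigma^2/(4L)$.

Apply Theorem 1 with $\epsilon'=\epsilon/800$, batch size $\max\{1,\lceil4\sigma_0^2/\epsilon'\rceil\}$, $M=\lceil2L\Delta/\epsilon'\rceil$ and $p=1/20$. Then $\mathbb E\|\nabla f(y_R)\|^2\le\epsilon/40$. By Markov's inequality, $\|\nabla f(y_R)\|^2\le\epsilon/2$ with probability at least $19/20$. A union bound and Proposition 1(b) finish the proof. ∎

### B Proofs for an Arbitrary Proximal Parameter

**Proof of Proposition 5.** We use two facts about log-concavity. First, marginals of log-concave functions are log-concave [23]. Second, a log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$, and gives mass at least $1/e$ to each side of $0$ [24, Lemmas 5.4 and 5.5].

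Such a density is at least $1/25$ at every $u\in[-1/8,1/8]$. Indeed, by Chebyshev's inequality, each of $[-3,u]$ and $[u,3]$ has mass at least $1/e-1/8-1/9>1/8$. Each has length at most $25/8$. So the density reaches $1/25$ on both sides of $u$, and hence at $u$ by log-concavity.

Since $y$ attains $f_\lambda(x)$,
$$f(z)\ge f(y)+\frac{\|y-x\|^2-\|z-x\|^2}{2\lambda}\qquad\forall z.$$
Comparing first-order terms with (6) at $y$ forces $\nabla f(y)=(x-y)/\lambda$. Thus
$$f(z)\le q(z):=f(y)+\frac{\langle x-y,z-y\rangle}\lambda+\frac12\|z-y\|_A^2.\tag{15}$$
Define the convex function $Y(z)=\frac\lambda s(q(z)-f_\lambda(x))$ and the Gaussian measures
$$\mu_0=N(x,sI),\qquad\mu_1=N\big(y,\,s(I+\lambda A)^{-1}\big).$$
By (15), it suffices to bound $\mu_0(Y\le0)$ from below. Expanding the two densities gives
$$\frac{d\mu_1}{d\mu_0}(z)=D_\lambda\exp\frac{\|z-x\|^2-\|z-y\|^2-\lambda\|z-y\|_A^2}{2s}=D_\lambda e^{-Y(z)}.$$

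Let $X=Y(z)+E$, where $z\sim\mu_1$ and $E$ is an independent exponential variable with mean $1$. The density of $X$ is
$$\chi(w)=\int e^{-(w-Y)}\mathbf 1\{Y\le w\}\,d\mu_1=D_\lambda e^{-w}\mu_0(Y\le w).$$
The set $\{(z,w):Y(z)\le w\}$ is convex, so $\chi$ is log-concave by the first fact.

Put $\rho=\|y-x\|^2/s$ and $C=\lambda A(I+\lambda A)^{-1}$. Then $0\preceq C\preceq I$ and $\operatorname{tr}C=\kappa-2$. Under $\mu_1$, $Y$ has the law of
$$s^{-1/2}\big\langle(I+\lambda A)^{-1/2}(x-y),Z\big\rangle+\tfrac12\langle Z,CZ\rangle-\rho/2.$$
The linear and quadratic terms are uncorrelated. Hence
$$|\mathbb EX|=\frac{|\kappa-\rho|}2\le\frac18,\qquad1\le\operatorname{Var}X\le1+\rho+\tfrac12\operatorname{tr}C^2\le2\kappa.$$
So $0$ lies within $1/8$ of a standard deviation of the mean of $X$. It follows that
$$D_\lambda\,\mu_0(Y\le0)=\chi(0)\ge\frac1{25\sqrt{2\kappa}}\ge\frac1{36\sqrt\kappa}.\qquad∎$$

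**Proof of Theorem 2.** *One proposal.* Suppose $f(x)\le f(x_1)$ and $f(x)-f_\lambda(x)>\tau$. Let $y$ attain $f_\lambda(x)$, and put $r=\|y-x\|$. Then $r^2\le2\lambda\Delta$. Evaluating (15) at $x$ gives
$$\tau<f(x)-f_\lambda(x)\le\frac{(1+\lambda L)r^2}{2\lambda}.$$
These two bounds show that the interval $[r^2/(\kappa+\frac14),\,r^2/(\kappa-\frac14)]$ lies in the sampling range of $s$. Its logarithmic length is at least $1/(2\kappa)$, and that of the whole range is $\ell$. By Proposition 5, a proposal satisfies $f(x+B)<f(x)-\tau$ with probability at least $1/(72\kappa^{3/2}\ell D_\lambda)$.

*Estimates.* Suppose $f(x)\le f(x_1)$. By (6) and (7), $f(x+w)-f_*\le2\Delta+L\|w\|^2$. Using (7) again, $\|\nabla f(x+w)\|^2\le4L\Delta+2L^2\|w\|^2$.

Take $u$ uniform on $[0,1]$ and use single stochastic gradients to form
$$\langle v_g(x+uB)-v_h(x+uB),B\rangle.$$
A finite convex function on a line is the integral of any choice of its subgradients. So, given $B$, this variable has mean $f(x+B)-f(x)$. Its second moment is at most
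$$V=\|B\|^2\big(4L\Delta+2L^2\|B\|^2+2\sigma_0^2\big).$$
Take the median of $\lceil8\log(2SN/p)\rceil$ independent averages, each of $\lceil64V/\tau^2\rceil$ samples. By the Chebyshev and Hoeffding inequalities, its error exceeds $\tau/4$ with probability at most $p/(2SN)$.

Since $s\le2\lambda\Delta$, we have $\mathbb E\|B\|^2\le2\lambda\Delta d$ and $\mathbb E\|B\|^4\le12(\lambda\Delta d)^2$. Hence
$$\mathbb EV/\tau^2=O\big((1+d\lambda L)^2S^2+dS\sigma_0^2/\epsilon\big).$$
There are at most $SN$ estimates, which gives the stated cost.

*Correctness.* While the estimates are accurate, each accepted proposal lowers $f$ by at least $\tau/2$. So $f(x)\le f(x_1)$ holds up to the first inaccurate estimate. By a union bound, all estimates are accurate with probability at least $1-p/2$. On this event, not all $S$ stages can accept, because $S\tau/2>\Delta$. Also, any tested proposal that lowers $f$ by at least $\tau$ is accepted.

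Draw the $N$ proposals of each stage in advance. Suppose a stage starts with $f(x)\le f(x_1)$ and $\Gamma_\lambda(x)>\epsilon$. By the choice of $N$, the conditional probability that none of its proposals lowers $f$ by $\tau$ is at most $p/(2S)$. A union bound over the stages completes the proof. ∎

### C Proofs of the Lower Bounds

**Proof of Theorem 3.** We describe the construction for $A\succ0$. For singular $A$, perform it on the range of $A$, with the same constants, and extend $f$ constantly along the kernel. The volume estimate below only improves.

*The instance.* Let $\tau=\lambda\epsilon/2$, $b=(d+1)\tau\le\Delta$ and $\mathcal E=\{w:\|w\|_A^2\le2b\}$. For a locally finite set $\{a_i\}$, define
$$F(x)=\min\Big\{0,\ \inf_i\big(\tfrac12\|x-a_i\|_A^2-b\big)\Big\}.$$
This function takes values in $[-b,0]$ and is $\sqrt{2Lb}$-Lipschitz. The function $g-F$ is a supremum of $g$ and affine functions, so it is convex.

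Let $\omega$ be an even smooth probability density supported in $\eta\mathcal E$, and put $f=F*\omega$. We have $g*\omega=g+c$ for a constant $c\in[0,\eta^2b]$. Therefore $h=g-f=(g-F)*\omega-c$ is convex and $C^\infty$. Also $f(x_1)-f_*\le b\le\Delta$.

Call the closed sets $a_i+(1+\eta)\mathcal E$ *wells*. Near any point outside all wells, $f$ vanishes identically. Moreover, $f(x)\le\frac12\|x-a_i\|_A^2-(1-\eta^2)b$ for all $x$ and $i$. Taking Moreau envelopes,
$$f_\lambda(x)\le\tfrac12\|x-a_i\|^2_{A(I+\lambda A)^{-1}}-(1-\eta^2)b.$$
Hence $\Gamma_\lambda(x)>\epsilon$ whenever $x$ lies in no well and $x-a_i\in\mathcal E'$ for some $i$, where
$$\mathcal E'=\big\{w:\|w\|^2_{A(I+\lambda A)^{-1}}<2\big((1-\eta^2)b-\tau\big)\big\}.$$
As $\eta\to0$,
$$\frac{\operatorname{vol}\mathcal E'}{\operatorname{vol}((1+\eta)\mathcal E)}\to D_\lambda\Big(\frac d{d+1}\Big)^{d/2}\ge e^{-1/2}D_\lambda.$$
Fix $\eta>0$ so that the ratio is at least $0.6D_\lambda$.

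Let $\{a_i\}$ be a Poisson process of intensity $3/\operatorname{vol}\mathcal E'$. A fixed point lies in some well with probability at most $5/D_\lambda$. It lies in no set $a_i+\mathcal E'$ with probability $e^{-3}$.

*Case (a).* Fix the algorithm's random seed and run it on $f\equiv0$. This determines at most $n$ queries and an output $\hat x$, independently of $\{a_i\}$. With probability at least
$$1-5(n+1)/D_\lambda-e^{-3}\ge1-\tfrac15-e^{-3}>\tfrac34,$$
none of these points lies in a well, and $\hat x$ lies in some $a_i+\mathcal E'$. On this event the run on $f$ is identical to the run on $0$, and $\Gamma_\lambda(\hat x)>\epsilon$. Averaging over the seed and applying Fubini's theorem yields a fixed instance.

*Case (b).* Let $1/\vartheta=1+\sigma_0^2/(2Lb)$, and note that $2Lb=(d+1)\lambda L\epsilon$. Use the oracle
$$v_g(x)=Ax,\qquad v_h(x)=Ax-(\xi/\vartheta)\nabla f(x),$$
where $\xi$ is a fresh Bernoulli$(\vartheta)$ variable. It is unbiased, and its variance is at most $2Lb(1/\vartheta-1)=\sigma_0^2$.

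The run on $f\equiv0$ does not depend on the Bernoulli variables. The run on $f$ agrees with it unless some query both lies in a well and has $\xi=1$. The argument of (a) therefore applies with $n+1$ replaced by $\vartheta n+1\le D_\lambda/25$. ∎

**Proof of Corollary 2.** Take $A=LI$ and $\lambda=4\ell_n/(dL)$. Then $\lambda L\le2$, so $\log(1+\lambda L)\ge\lambda L/2$ and $D_\lambda\ge e^{\ell_n}=25(n+1)$. Also $(d+1)\lambda\epsilon/2\le4\ell_n\epsilon/L\le\Delta$.

Suppose $K_0\le dL/(16\ell_n)=1/(4\lambda)$. Then Proposition 1(b) gives $\Gamma_\lambda\le\epsilon$ with probability greater than $1/4$ on every instance. This contradicts Theorem 3(a). ∎

**Proof of Proposition 6.** Let $h(x)=\max\{\|x\|/2,\,2\langle w,x\rangle\}$, with $w$ uniform on the unit sphere. Then $f(x)\ge-\|x\|+\|x\|^2/2\ge-1/2$.

Fix the seed and run the algorithm on $h_0=\|\cdot\|/2$. For a fixed unit vector $u$, the standard spherical cap bound gives $\mathbb P(\langle w,u\rangle\ge1/4)\le e^{-d/32}$. So, with probability at least $1-(n+1)e^{-d/32}$, every nonzero query or output $z$ satisfies $\langle w,z\rangle<\|z\|/4$. At such points $h=h_0$ locally. At the origin, both functions have value $0$ and minimum-norm subgradient $0$. The two runs therefore coincide, and the output $z$ has $f(z)=\|z\|/2+\|z\|^2/2$.

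Let $\lambda\in(0,1]$. If $\|z\|\ge\lambda/2$, move a distance $\lambda/2$ toward the origin. Otherwise move to $rw$ with $r=\lambda/2-\|z\|$, where $f(rw)=-r+r^2/2\le-r/2$. In both cases the move has length at most $\lambda/2$ and lowers $f$ by at least $\lambda/4$. Hence $f(z)-f_\lambda(z)\ge\lambda/8$, that is, $\Gamma_\lambda(z)\ge1/4$. Averaging over the seed gives a fixed $w$. ∎
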